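# On Finite Premise Sets, Relevant Abstract Semantics Draw Only Grounded Conclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borg and Straßer showed that grounded semantics is robust under irrelevant information in two senses: it satisfies Non-Interference in all Pre-Relevant settings and Cumulativity in all pointed settings. We ask which other semantics do. Consider a semantics that depends only on the shape of the attack diagram, returns a non-empty family of conflict-free sets, and obeys a weak closure condition shared by all complete-based and naive-based semantics. We prove that if it has both properties then, on finite premise sets, it draws only grounded conclusions. For complete-based semantics the two properties characterize grounded consequence on finite premise sets, and this remains true within the class of Tarskian settings. The obstacle lies in the abstraction. For attacks directed at single premises, we define a semantics on premise sets that lies between preferred and complete semantics, has both properties for skeptical consequence, and yields non-grounded conclusions. On finite premise sets it coincides with preferred semantics whenever any cumulative, premise-based enlargement of preferred semantics does.

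## 1 Introduction

In this paper we determine how much an argumentation semantics can infer if it is to be unaffected by irrelevant information. Borg and Straßer [3] consider two such requirements. *Non-Interference* [4] concerns new premises that share no atoms with the old ones. *Cumulativity* concerns the addition of a formula that has already been concluded. In their general settings grounded semantics meets both requirements, while preferred semantics meets only the first. Grounded semantics is very cautious, so it is natural to ask whether a bolder semantics could meet both.

We give two answers. For finite premise sets, and under weak conditions on what counts as a semantics, no function of the attack diagram can do so (Theorems 1 and 2). A semantics that also sees which premises an argument uses can (Theorems 3 and 4). The negative answer comes from a symmetry argument. Given a non-grounded conclusion, Non-Interference lets us attach a dormant copy of the knowledge base, and Cumulativity lets us activate it. The copy then has the same standing as the original, and the two are in conflict.

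Cumulativity has been examined for particular semantics in ABA [5] and ASPIC⁺ [9], and for the Dung-style semantics of logic-based argumentation [1]. It has also been established for restricted classes of knowledge bases [3, 13]. Our negative results range over all semantics subject to a few conditions, including those not yet proposed. They are characterization results of the kind called for in [14]. The closest precedent is Dix's theorem [6] that every well-behaved semantics of logic programs extends the well-founded one. That is a lower bound on what is inferred, and ours is an upper bound. Our proofs exploit the fact, emphasized in [12], that an attack diagram does not determine how a knowledge base reacts to new information.

Section 2 fixes the setting. Section 3 states the results and Section 4 applies them to semantics and systems from the literature. The proofs are in Section 5, and Section 6 concludes.

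## 2 General Setting

We use the framework of [3] over a countable propositional language $\mathcal L$ with at least two atoms $p,q$ and without constants. Thus every formula contains an atom. We write $X\mid Y$ if the sets of formulas $X$ and $Y$ share no atom.

**Definition 1 (Settings).** A *setting* consists of a relation ${\vdash}\subseteq\wp_{\rm fin}(\mathcal L)\times\mathcal L$, a set $\overline\psi$ of *contraries* for each formula $\psi$, and a finite set $\widehat\Gamma$ of attack points for each finite set $\Gamma$, where $\widehat\emptyset=\emptyset$. Put
$$[\Gamma]=\bigcup\{\overline\psi\mid\psi\in\widehat\Gamma\}.$$
A *knowledge base* $\mathcal K$ is a setting together with a premise set $S$. It is *finitely based* if $S$ is finite. For $A\subseteq S$, $Arg(A)$ is the set of *arguments* $(\Gamma,\gamma)$ with $\Gamma\subseteq A$ and $\Gamma\vdash\gamma$. We call $\Gamma$ the *support* and $\gamma$ the *conclusion*. The *attack diagram* $D(\mathcal K)$ has the nodes $Arg(S)$, and $(\Gamma,\gamma)$ attacks $(\Delta,\delta)$ iff $\gamma\in[\Delta]$. We write $Att(a)$ for the set of attackers of $a$.

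Conflict-free, admissible, complete, preferred and grounded sets of arguments are as in [7].

**Definition 2 (Consequence).** Let $\sigma$ assign a non-empty family of *extensions* to $\mathcal K$. A set $V$ of arguments is

- *$\cap$-accepted* if it meets the intersection of all extensions;
- *$\Cap$-accepted* if it meets every extension;
- *$\cup$-accepted* if it meets some extension.

For $\star\in\{\cap,\Cap,\cup\}$ we write $\mathcal K\mathrel{|\!\sim}_{\star\sigma}\phi$ if the set of arguments with conclusion $\phi$ is $\star$-accepted. For grounded semantics the three relations coincide and are written $\mathrel{|\!\sim}_{\sf grd}$.

A setting is *Tarskian* if $\widehat\cdot=\mathsf{id}$ and $\vdash$ is reflexive, monotonic and transitive. Equivalently, $\widehat\cdot=\mathsf{id}$ and $\vdash$ is derivability by a set of rules $\Gamma\to\gamma$ with $\Gamma$ finite. We will specify knowledge bases over arbitrary countable sets of symbols, understood to be renamed injectively into $\mathcal L$.

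The function $\widehat\cdot$ is *pointed* if $\widehat{\Gamma\cup\Delta}=\widehat\Gamma\cup\widehat\Delta$. In that case attacks are directed at single premises, and one can work with sets of premises as in ABA [2].

**Definition 3 (Premise Sets).** Let $\widehat\cdot$ be pointed. The *attack operator* $g$ sends $A\subseteq S$ to the set of $x\in S$ such that some argument in $Arg(A)$ has its conclusion in $[\{x\}]$. Put $\mathsf{def}(A)=S\setminus g(S\setminus g(A))$. The set $A$ is

- *conflict-free* if $A\cap g(A)=\emptyset$;
- *admissible* if it is conflict-free and $A\subseteq\mathsf{def}(A)$;
- *complete* if it is conflict-free and $A=\mathsf{def}(A)$;
- *preferred* if it is maximal admissible.

Note that $A$ is admissible iff $A\cap g\bigl(A\cup(S\setminus g(A))\bigr)=\emptyset$. The operator $g$ is monotonic and finitary, so the usual facts hold [2, 7]. If $A$ is admissible and $x\in\mathsf{def}(A)$, then $A\cup\{x\}$ is admissible. A conflict-free union of admissible sets is admissible. Every admissible set lies in a preferred set, and preferred sets are complete.

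**Fact 1.** If $\widehat\cdot$ is pointed, $A\mapsto Arg(A)$ is an order isomorphism from the complete premise sets onto the complete extensions.

*Proof.* Let $\mathcal E$ be a set of arguments, and let $O$ be the set of premises $x$ such that $[\{x\}]$ contains a conclusion of $\mathcal E$. Then $\mathcal E$ attacks exactly the arguments whose support meets $O$. So it defends exactly $Arg(A)$ for $A=S\setminus g(S\setminus O)$. It follows that complete premise sets yield complete extensions.

Conversely, let $\mathcal E$ be complete. Then $\mathcal E=Arg(A)$, so $O=g(A)$ and $A=\mathsf{def}(A)$. Conflict-freeness gives $\mathcal E\subseteq Arg(S\setminus O)$, hence $O\subseteq g(S\setminus O)$ and $O\cap A=\emptyset$. Finally, $\mathsf{def}(A)$ depends monotonically on $Arg(A)$, which gives the monotonic inverse. ∎

## 3 The Relevance Properties

We first recall the conditions of [3]. Let $\vdash^{+\phi}$ be the transitive closure of ${\vdash}\cup\{(\emptyset,\phi)\}$, and let $\mathcal K^{+\phi}$ be $\mathcal K$ with $\vdash^{+\phi}$ in place of $\vdash$.

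**Definition 4 (Pre-Relevant and Pointed Settings).** A setting is *Pre-Relevant* if $\widehat\cdot$ is monotonic and, for all finite sets:

1. if $\Gamma_1\cup\{\gamma\}\mid\Gamma_2$ and $\Gamma_1\cup\Gamma_2\vdash\gamma$, then some subset of $\Gamma_1$ derives $\gamma$;
2. (*primeness*) if $\Gamma_1\cup\Theta_1\mid\Gamma_2\cup\Theta_2$ and $\Gamma_1\cup\Gamma_2$ derives a member of $[\Theta_1\cup\Theta_2]$, then for some $i$ a subset of $\Gamma_i$ derives a member of $[\Theta_i]$.

A setting is *pointed* if $\widehat\cdot$ is pointed and *Cut* holds: $\Gamma\vdash\phi$ and $\Delta\vdash^{+\phi}\gamma$ imply $\Gamma\cup\Delta\vdash\gamma$.

In a Tarskian setting $\Delta\vdash^{+\phi}\gamma$ iff $\Delta\cup\{\phi\}\vdash\gamma$. Hence Tarskian settings are pointed.

**Definition 5 (Relevance).** In a given setting, $\mathrel{|\!\sim}_{\star\sigma}$ satisfies

- *Non-Interference* if, whenever $S_1\cup\{\phi\}\mid S_2$, the formula $\phi$ is a consequence of $S_1$ iff it is a consequence of $S_1\cup S_2$;
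- *Cumulativity* if $\mathcal K$ and $\mathcal K^{+\phi}$ have the same consequences whenever $\mathcal K\mathrel{|\!\sim}_{\star\sigma}\phi$.

It is *relevant on* a class of settings if, for finite premise sets, it satisfies Non-Interference in each Pre-Relevant member and Cumulativity in each pointed member of the class.

By [3, Theorems 1 and 2], $\mathrel{|\!\sim}_{\sf grd}$ is relevant on the class of all settings.

### 3.1 Abstract Semantics

**Definition 6 (Abstract Semantics).** An *abstract semantics* $\sigma$ assigns to the attack diagram of each finitely based knowledge base a non-empty family of conflict-free sets, such that:

- **(A1)** isomorphisms of diagrams carry extensions to extensions;
- **(A2)** if $a$ is in an extension, $Att(b)=Att(a)$, and $b$ attacks nothing, then $b$ is in that extension.

It is *complete-based* if all its extensions are complete.

**Theorem 1.** Let $\sigma$ be an abstract semantics and $\star\in\{\cap,\Cap,\cup\}$. Suppose $\mathrel{|\!\sim}_{\star\sigma}$ is relevant on the settings with $\widehat\cdot=\mathsf{id}$. Then $\mathcal K\mathrel{|\!\sim}_{\star\sigma}\phi$ implies $\mathcal K\mathrel{|\!\sim}_{\sf grd}\phi$ for every finitely based $\mathcal K$.

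Complete extensions include the grounded one. Together with [3] this gives:

**Corollary 1.** For a complete-based abstract semantics $\sigma$, the relation $\mathrel{|\!\sim}_{\star\sigma}$ is relevant on all settings iff it equals $\mathrel{|\!\sim}_{\sf grd}$ on all finitely based knowledge bases.

Definition 1 admits rather irregular relations $\vdash$. The characterization does not depend on them.

**Theorem 2.** Let $\sigma$ be a complete-based abstract semantics and $\star\in\{\cap,\Cap,\cup\}$. If $\mathrel{|\!\sim}_{\star\sigma}$ is relevant on the Tarskian settings, then it equals $\mathrel{|\!\sim}_{\sf grd}$ on all finitely based Tarskian knowledge bases.

### 3.2 Premise-Based Semantics

A semantics is *premise-based* if it selects subsets $B$ of $S$ as a function of $(S,g)$ and has the sets $Arg(B)$ as its extensions. Such a semantics need not satisfy (A1).

Preferred semantics violates Cumulativity because adding a conclusion can make new premise sets admissible. The next definition anticipates these sets. It lets $A$ use, in its defence, any attack that it can make together with every preferred set.

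**Definition 7 (Viable Semantics).** Let $\widehat\cdot$ be pointed and let $\mathcal P$ be the family of preferred sets. Put
$$g^\sharp(A)=\bigcap_{P\in\mathcal P}g(A\cup P),\qquad W(A)=A\cup\bigl(S\setminus g^\sharp(A)\bigr).$$
The set $A$ is *viable* if $A\cap g(W(A))=\emptyset$. A viable set $M$ is conflict-free, so it has a largest admissible subset, $\mathsf{core}(M)$. The semantics $\mathsf{via}$ selects the cores of the maximal viable sets.

Passing to a largest admissible subset is an idea taken from ideal semantics [8].

**Theorem 3.** Let $\widehat\cdot$ be pointed and let premise sets be arbitrary.

1. Every preferred extension is a $\mathsf{via}$-extension, and every $\mathsf{via}$-extension is complete.
2. In Pre-Relevant settings, $\mathrel{|\!\sim}_{\star\sf via}$ satisfies Non-Interference for $\star\in\{\cap,\Cap,\cup\}$.
3. In pointed settings, $\mathrel{|\!\sim}_{\star\sf via}$ satisfies Cumulativity for $\star\in\{\cap,\Cap\}$. Moreover, adding such a consequence leaves the selected premise sets unchanged.

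The semantics $\mathsf{via}$ departs from preferred semantics only where a departure is forced.

**Theorem 4.** Let $\tau$ be a premise-based semantics on finite premise sets that always selects at least the preferred sets. Suppose $\mathrel{|\!\sim}_{\Cap\tau}$ satisfies Cumulativity in all Tarskian settings. If $\tau$ selects exactly the preferred sets for $(S,g)$, then so does $\mathsf{via}$.

**Example 1.** Let $S=\{x,y,u,v\}$ in a Tarskian setting in which $u$ and $v$ attack each other, each of them attacks $y$, and $y$ attacks $x$. This is the floating defeat of [11]. The grounded set is empty, and the preferred sets are $\{x,u\}$ and $\{x,v\}$.

The only conflict-free set contained in neither is $\{y\}$. We have $g^\sharp(\{y\})=\{x,y\}$, so $W(\{y\})=\{y,u,v\}$, which attacks $y$. Hence $\{y\}$ is not viable, and $\mathsf{via}$ agrees with preferred semantics. So $x$ is a $\cap$-consequence and a $\Cap$-consequence that is not grounded. By Theorem 3, condition (A1) cannot be dropped from Theorems 1 and 2.

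**Example 2.** Let $S=\{x,y\}$, where $\{x\}$ attacks $y$ and $\{x,y\}$ attacks $x$. This is the pattern of Makinson's counterexample to Cumulativity [10], which is also used in [3]. The only preferred set is $\{x\}$. Here $g^\sharp(\{y\})=S$, so $\{y\}$ is viable, with empty core. Thus $\mathsf{via}$ selects $\{x\}$ and $\emptyset$, and $x$ is not a skeptical consequence.

## 4 Semantics and Systems from the Literature

**Example 3 (Abstract Semantics).** Condition (A2) holds whenever the extensions are complete sets or maximal conflict-free sets. Definition 6 therefore covers complete, preferred, ideal, semi-stable and eager semantics. The proof of Theorem 1 turns finite diagrams into finite diagrams. So the theorem also holds for semantics defined only on finite diagrams, with hypothesis and conclusion restricted accordingly. This covers naive, stage, cf2 and stage2 semantics. Stable semantics may have no extensions and is known to violate Non-Interference [4].

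**Example 4 (ABA).** A flat ABA framework gives a Tarskian knowledge base in which no premise is the head of a generating rule. All constructions in the proof of Theorem 2 preserve this property. The theorem therefore also holds within flat ABA, with finitely many assumptions, sets of contraries and countably many rules.

**Example 5 (Logic-Based Argumentation).** Take classical logic with $\overline\psi=\{\neg\psi\}$ and $\widehat\cdot=\mathsf{id}$. The conflict-free premise sets are the consistent ones. A maximal consistent set attacks every premise outside it, so it is preferred. Every viable set thus lies in a preferred set, and $\mathsf{via}$ coincides with reasoning from maximal consistent subsets.

## 5 Meta-Theory

In Sections 5.1 and 5.2 we fix an abstract semantics $\sigma$ and a mode $\star$. We write $\mathrel{|\!\sim}$ for $\mathrel{|\!\sim}_{\star\sigma}$ and "accepted" for "$\star$-accepted". All knowledge bases in these two sections are finitely based.

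### 5.1 Syntactic Relevance

We show that Non-Interference forces a semantics to ignore redundant arguments. A *$p$-formula* has $p$ as its only atom, and a *$pq$-formula* has exactly the atoms $p$ and $q$. There are infinitely many of each.

**Definition 8.** A diagram $H$ is a *redundant extension* of an induced subgraph $F$ if, whenever $v$ attacks $t$ in $H$, some $w\in F$ with $Att_H(w)\subseteq Att_H(v)$ attacks $t$.

**Lemma 1.** Suppose $\mathrel{|\!\sim}$ satisfies Non-Interference in all Pre-Relevant settings with $\widehat\cdot=\mathsf{id}$. Let $H$ be a redundant extension of $F$, where $F$ is itself isomorphic to a diagram. Let $V\subseteq F$ be a non-empty set of arguments of $H$ with a common conclusion. Then $V$ is accepted in $F$ iff it is accepted in $H$.

*Proof.* For each $v\in H$ choose a $p$-formula $x_v$, so that $x_v=x_w$ iff $v$ and $w$ have the same support. The set $X$ of these formulas is finite. Choose further formulas $c_v$, which are $p$-formulas for $v\in F$ and $pq$-formulas otherwise. They are pairwise distinct, except that all $v\in V$ receive the same formula $c$.

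Put $\overline{x_v}=\{c_w\mid w\in Att_H(v)\}$, and give other formulas no contraries. Let $\widehat\cdot=\mathsf{id}$, and let $\vdash$ consist of the pairs
$$v^\circ=\begin{cases}(\{x_v\},\,c_v)&\text{if }v\in F,\\ \bigl(\{q\}\cup\{x_w\mid Att_H(w)\subseteq Att_H(v)\},\,c_v\bigr)&\text{if }v\notin F.\end{cases}$$
The members of $V$ have distinct supports and attack the same arguments. Hence $v\mapsto v^\circ$ is injective, and $w^\circ$ attacks $v^\circ$ iff $w$ attacks $v$. So the premise set $X$ has a diagram isomorphic to $F$, and $X\cup\{q\}$ has one isomorphic to $H$. In both, the arguments for $c$ correspond to $V$.

The setting is Pre-Relevant. Condition 1 holds because every atom of a support occurs in the conclusion, which forces $\Gamma_2=\emptyset$. For primeness, let $v^\circ=(\Gamma_1\cup\Gamma_2,c_v)$ with $c_v\in\overline{x_t}$ and $x_t\in\Theta_i$. Then $v$ attacks $t$. By redundancy some $w\in F$ attacks $t$ and has $x_w$ in the support of $v^\circ$ (take $w=v$ if $v\in F$). As $p$ occurs in $\Theta_i$, we have $x_w\in\Gamma_i$. Also $\{x_w\}\vdash c_w\in[\Theta_i]$.

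Since $X\cup\{c\}\mid\{q\}$, Non-Interference and (A1) give the claim. ∎

The next two lemmas replace Lemma 1 when only Tarskian settings are available.

**Definition 9.** A *padding* of a Tarskian knowledge base adds a new premise $q$ without contraries, countably many new symbols $\delta$, and rules $\Theta\cup\{q\}\to\delta$, where $\Theta$ consists of old symbols. A new symbol $\delta$ may be added to $\overline x$ for an old premise $x$, provided that for each rule $\Theta\cup\{q\}\to\delta$ the set $\Theta$ derives an old member of $\overline x$.

**Lemma 2.** Suppose $\mathrel{|\!\sim}$ satisfies Non-Interference in all Pre-Relevant Tarskian settings. Then padding does not change which old symbols are consequences.

*Proof.* Rename the old symbols as $p$-formulas, the new premise as the atom $q$, and the other new symbols as $pq$-formulas. Give no contraries to formulas outside the old premise set $S$. This does not affect the diagrams.

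In every rule the atoms of the body occur in the head. So a derivation of $\gamma$ needs only formulas whose atoms occur in $\gamma$, which gives condition 1.

For primeness, let $\Gamma_1\cup\Gamma_2\vdash\gamma\in\overline x$ with $x\in\Theta_i$. Every member of $\Gamma_1\cup\Gamma_2$ that contains $p$ lies in $\Gamma_i$. If $\gamma$ is old or belongs to $\Gamma_1\cup\Gamma_2$, then $\Gamma_i\vdash\gamma$. Otherwise $\gamma$ is obtained by a rule $\Theta\cup\{q\}\to\gamma$. Then $\Gamma_i$ derives all of $\Theta$, and hence an old member of $\overline x$.

So the setting is Pre-Relevant. The premise set $S$ yields the old diagram and $S\cup\{q\}$ yields the padded one. Now apply Non-Interference. ∎

**Definition 10.** In a Tarskian knowledge base, a formula is *active* if it is derivable from $S$ and lies in $[S]$. The *profile* of $\Gamma\subseteq S$ is the set of active formulas in $[\Gamma]$. Two Tarskian knowledge bases are *$\phi$-similar* if

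- they have the same active formulas and the same set of profiles, and
- for each $\gamma$ that is active or equal to $\phi$, the supports of $\gamma$ have the same set of profiles in both.

**Lemma 3.** Under the hypothesis of Lemma 2, let $\sigma$ be complete-based. If $\mathcal K_1$ and $\mathcal K_2$ are $\phi$-similar, then $\mathcal K_1\mathrel{|\!\sim}\phi$ iff $\mathcal K_2\mathrel{|\!\sim}\phi$.

*Proof.* Pad both knowledge bases as follows. For each $\gamma$ that is active or equal to $\phi$, add copies $\gamma_n$ ($n\in\mathbb N$) with rules $\{\gamma,q\}\to\gamma_n$. Make $\gamma_n$ contrary to the same premises as $\gamma$. Also add symbols $\iota_n$, contrary to nothing, with rules $\{q\}\to\iota_n$.

Give each argument $(\Gamma,\beta)$ of a padded diagram a *type* $(\pi,\gamma)$. Here $\pi$ is the original profile of $\Gamma\setminus\{q\}$. The second component is the formula $\gamma$, active or equal to $\phi$, such that $\beta$ is $\gamma$ or a copy of it. If there is no such formula, it is a dummy $*$.

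An argument of type $(\pi,\gamma)$ attacks one of type $(\pi',\gamma')$ iff $\gamma\in\pi'$. By similarity the same types occur in both diagrams, and each occurs countably infinitely often. So there is a type-preserving isomorphism between the diagrams.

A complete extension contains all or none of the arguments with a given set of attackers. Hence $\phi$ is a consequence iff the set of arguments with types $(\cdot,\phi)$ is accepted. Now apply (A1) and Lemma 2. ∎

### 5.2 Semantic Relevance

Call a Tarskian knowledge base $\mathcal T$ *simple* if there is a set $C$ of symbols, disjoint from $S$ and all derivable from $S$, with the following properties. All generating rules have the form $\Gamma\to\gamma$ with $\Gamma\subseteq S$ and $\gamma\in C$, and $\overline x\subseteq C$ for all $x\in S$.

Fix a simple $\mathcal T$ and a non-grounded $\phi\in C$. Let $I$ be the least complete premise set, and put
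$$J=S\setminus g(I),\qquad Z=[J].$$
By Fact 1 and these definitions,
$$I\nvdash\phi,\qquad I\text{ derives no member of }Z,\qquad g(J)=S\setminus I.\tag{1}$$

**Definition 11 (Mirror).** Take two copies $s^0,s^1$ of each $s\in S\cup C$, and a new symbol $\chi$. For a set $X$ write $X^i=\{s^i\mid s\in X\}$. The *mirror* $\mathcal M$ is the Tarskian knowledge base with premises $S^0\cup S^1$ and contraries
$$\overline{x^i}=\begin{cases}(\overline x)^0\cup(\overline x)^1&\text{if }x\in I,\\(\overline x)^0\cup(\overline x)^1\cup Z^{1-i}&\text{if }x\notin I.\end{cases}$$
Its rules are $\{\phi^0\}\to\chi$ and, for every rule $\Gamma\to\gamma$ of $\mathcal T$,
$$\Gamma^0\to\gamma^0\qquad\text{and}\qquad\Gamma^1\cup\{\chi\}\to\gamma^1.$$
For $\Delta=A^0\cup B^1$ with $A,B\subseteq S$, put $\Delta^*=A\cup B$ if $B\subseteq I$, and $\Delta^*=A\cup B\cup J$ otherwise.

Thus $[\Delta]$ consists of both copies of $[A\cup B]$, together with $Z^1$ if $A\not\subseteq I$, and with $Z^0$ if $B\not\subseteq I$. In particular,
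$$[\Delta]\cap C^0=[\Delta^*]^0.\tag{2}$$

The first lemma says that the second copy contributes only redundant attacks.

**Lemma 4.** Let $\Delta\subseteq S^0\cup S^1$ derive $\gamma^1$ in $\mathcal M$, where $\gamma\in C$. Then $[\Delta]=[(\Delta^*)^0]$. Moreover, for each premise $y$ with $\gamma^1\in\overline y$, the set $(\Delta^*)^0$ derives a member of $\overline y\cap C^0$.

*Proof.* Write $\Delta=A^0\cup B^1$. In $\mathcal T$ we have $A\vdash\phi$ and $B\vdash\gamma$. By (1), $A\not\subseteq I$. Hence $[\Delta]$ and $[(\Delta^*)^0]$ both equal
$$[\Delta^*]^0\cup[A\cup B]^1\cup Z^1.$$

Now let $\gamma^1\in\overline y$ with $y=x^i$. If $\gamma\in\overline x$, then $\gamma^0\in\overline y$, and $B^0$ derives $\gamma^0$. Otherwise $x\notin I$ and $\gamma\in Z$. By (1), $B\not\subseteq I$, so $J\subseteq\Delta^*$. Again by (1), $J$ derives some $\delta\in\overline x$. Then $(\Delta^*)^0$ derives $\delta^0\in\overline y$. ∎

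**Lemma 5.** No argument of $\mathcal M$ with conclusion $\phi^1$ lies in an admissible set. If $\phi\in Z$, every such argument attacks itself.

*Proof.* Let $a=(\Delta,\phi^1)$ with $\Delta=A^0\cup B^1$. Both $A$ and $B$ derive $\phi$, so neither is included in $I$. Hence $Z^0\cup Z^1\subseteq[\Delta]$, which gives the second claim.

Choose $x\in A\setminus I$ and, by (1), some $\delta\in\overline x$ with $J\vdash\delta$. Then $b=(J^0,\delta^0)$ attacks $a$. Since $[J^0]\subseteq Z^0\cup Z^1$, every attacker of $b$ attacks $a$. So no conflict-free set both contains and defends $a$. ∎

**Lemma 6.** If $\mathrel{|\!\sim}$ satisfies Cumulativity in Tarskian settings, then $\mathcal M\not\mathrel{|\!\sim}\phi^0$ in each of the following cases: (a) $\phi\in Z$; (b) $\sigma$ is complete-based.

*Proof.* Suppose $\mathcal M\mathrel{|\!\sim}\phi^0$. With each argument $(\Delta,\phi^0)$ there is an argument $(\Delta,\chi)$, which has the same attackers and attacks nothing. By (A2), $\mathcal M\mathrel{|\!\sim}\chi$. By Cumulativity, $\mathcal M$ and $\mathcal M^{+\chi}$ have the same consequences.

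In $\mathcal M^{+\chi}$, every set $A^0\cup B^1$ derives $\chi$. For $\gamma\in C$, it derives $\gamma^0$ iff $A\vdash\gamma$, and $\gamma^1$ iff $B\vdash\gamma$. The contraries are symmetric in the two copies as well. So exchanging the superscripts is an automorphism of $D(\mathcal M^{+\chi})$.

Since $\mathcal M^{+\chi}\mathrel{|\!\sim}\phi^0$, condition (A1) gives $\mathcal M^{+\chi}\mathrel{|\!\sim}\phi^1$, and hence $\mathcal M\mathrel{|\!\sim}\phi^1$. So some extension of $\mathcal M$ contains an argument for $\phi^1$. In either case this contradicts Lemma 5. ∎

**Proof of Theorem 1.** Suppose $\mathcal K\mathrel{|\!\sim}\phi$ and $\mathcal K\not\mathrel{|\!\sim}_{\sf grd}\phi$. Let $C$ be the set of conclusions of arguments of $\mathcal K$. Define a simple $\mathcal T$ with new premises $z$ and $x_\Gamma$, one for each subset $\Gamma$ of the premises of $\mathcal K$. Its rules are $\{x_\Gamma\}\to\gamma$ for the arguments $(\Gamma,\gamma)$ of $\mathcal K$. Its contraries are
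$$\overline{x_\Gamma}=[\Gamma]\cap C,\qquad\overline z=\{\phi\}.$$

The map $(\Gamma,\gamma)\mapsto(\{x_\Gamma\},\gamma)$ embeds $D(\mathcal K)$ into $D(\mathcal T)$ as an induced subgraph. Every argument of $\mathcal T$ with conclusion in $C$ has a subargument in the image with the same conclusion. So the extension is redundant, and Lemma 1 gives $\mathcal T\mathrel{|\!\sim}\phi$.

Lemma 1 also applies to grounded semantics, by [3, Theorem 1]. Hence no $(\{x_\Gamma\},\phi)$ is grounded in $\mathcal T$, and so $I\nvdash\phi$. It follows that $z\in J$ and $\phi\in Z$.

Now form the mirror $\mathcal M$. The map $(\Gamma,\gamma)\mapsto(\Gamma^0,\gamma^0)$ embeds $D(\mathcal T)$ into $D(\mathcal M)$ as an induced subgraph. This extension is redundant too. An attack by $(A^0\cup B^1,\gamma^0)$ is also made by $(A^0,\gamma^0)$. By Lemma 4, an attack by $(\Delta,\gamma^1)$ is also made by an argument in the image that has support $(\Delta^*)^0$ and the same attackers. No other arguments attack anything.

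By Lemma 1, $\mathcal M\mathrel{|\!\sim}\phi^0$. This contradicts Lemma 6(a). ∎

**Proof of Theorem 2.** Grounded consequences are $\sigma$-consequences, since $\sigma$ is complete-based. For the converse, suppose that $\mathcal K$ is Tarskian, $\mathcal K\mathrel{|\!\sim}\phi$ and $\mathcal K\not\mathrel{|\!\sim}_{\sf grd}\phi$. We transfer the consequence $\phi$ to a mirror in four steps.

*Step 1.* Let $C$ be the set of formulas derivable from the premises of $\mathcal K$. Define a simple $\mathcal T$ with a new premise $x'$ for each premise $x$ of $\mathcal K$. Its contraries are $\overline{x'}=\overline x\cap C$, and it has a rule $\Gamma'\to\gamma$ for each argument $(\Gamma,\gamma)$ of $\mathcal K$. Then $\mathcal T$ and $\mathcal K$ are $\phi$-similar, so $\mathcal T\mathrel{|\!\sim}\phi$ by Lemma 3. Up to priming they have the same attack operator, so $\phi$ is not grounded in $\mathcal T$. Let $\mathcal M$ be the mirror of $\mathcal T$.

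*Step 2.* Let $\mathcal M_0$ be $\mathcal M$ without the symbols in $C^1\cup\{\chi\}$ and the rules containing them. By (2), the profile of $\Delta$ in $\mathcal M_0$ is $[\Delta^*]^0$. If $\Delta$ derives $\gamma^0$ with $\gamma\in C$, then $\Delta^*$ derives $\gamma$ in $\mathcal T$. Conversely, $(\Gamma^0)^*=\Gamma$ for every premise set $\Gamma$ of $\mathcal T$. So, identifying $\gamma$ with $\gamma^0$, the bases $\mathcal M_0$ and $\mathcal T$ are $\phi$-similar. Hence $\mathcal M_0\mathrel{|\!\sim}\phi^0$.

*Step 3.* Obtain $\mathcal N$ from $\mathcal M_0$ by adding a premise $q$ and restoring the symbols of $C^1$ to their places among the contraries. Whenever a set of premises $\Delta$ derives $\gamma^1\in C^1$ in $\mathcal M$, add the rule
$$\Delta\cup(\Delta^*)^0\cup\{q\}\to\gamma^1.$$
By Lemma 4 this is a padding. So $\mathcal N\mathrel{|\!\sim}\phi^0$ by Lemma 2.

*Step 4.* The bases $\mathcal N$ and $\mathcal M$ have the same active formulas and profiles. Apart from $q$, they have the same supports for each member of $C^0$. Apart from $q$, each support of $\gamma^1\in C^1$ in $\mathcal N$ is also one in $\mathcal M$. Conversely, by Lemma 4, each support $\Delta$ of $\gamma^1$ in $\mathcal M$ has the same profile as the support $\Delta\cup(\Delta^*)^0\cup\{q\}$ in $\mathcal N$. So the two bases are $\phi^0$-similar, and $\mathcal M\mathrel{|\!\sim}\phi^0$. This contradicts Lemma 6(b). ∎

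### 5.3 Viable Semantics

In this section $\widehat\cdot$ is pointed and $S$ may be infinite.

**Lemma 7.**

1. Every viable set lies in a maximal viable set.
2. Every preferred set is maximal viable.
3. The core of a maximal viable set is complete.

*Proof.* *Ad 1.* Let $A$ be the union of a non-empty chain of viable sets $A_i$. Suppose $x\in A\cap g(\Gamma)$ for a finite $\Gamma\subseteq W(A)$. Choose $i$ with $\{x\}\cup(\Gamma\cap A)\subseteq A_i$. As $g^\sharp$ is monotonic, $\Gamma\subseteq W(A_i)$, contradicting the viability of $A_i$. So $A$ is viable, and Zorn's Lemma applies.

*Ad 2.* Admissible sets are viable, because $g(A)\subseteq g^\sharp(A)$. If a viable $A$ includes a preferred $P$, then $g^\sharp(A)=g(A)$. So $A$ is admissible and $A=P$.

*Ad 3.* Let $M$ be maximal viable, $B=\mathsf{core}(M)$ and $x\in\mathsf{def}(B)$. Choose a preferred $P\supseteq B$. Both $M$ and $P$ are conflict-free and include $B$, so $M\cup P\subseteq S\setminus g(B)$. Hence $x\notin g(M\cup P)$, and so $x\notin g^\sharp(M)$. This yields
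$$W(M\cup\{x\})\subseteq W(M)\subseteq S\setminus g(B).$$
Now $g(W(M))$ is disjoint from $M$, and $x\notin g(S\setminus g(B))$. So $M\cup\{x\}$ is viable, and $x\in M$ by maximality. Since $B\cup\{x\}$ is admissible, $x\in B$. ∎

**Proof of Theorem 3.** *Ad 1.* This follows from Lemma 7 and Fact 1.

*Ad 2.* Let $S_1\cup\{\phi\}\mid S_2$, and let $g_i$ be the attack operator of $S_i$. The sets $S_1$ and $S_2$ are disjoint. Primeness, applied with one $\Theta_i$ a singleton and the other empty, gives
$$g(A)=g_1(A\cap S_1)\cup g_2(A\cap S_2).$$
So admissible and preferred sets are determined componentwise. The same then holds for $g^\sharp$, for viable sets, for maximal viable sets and for cores. Hence the sets selected for $S_1\cup S_2$ are exactly the unions $B_1\cup B_2$ with $B_i$ selected for $S_i$.

By condition 1 of Definition 4, a set $A$ includes a support of $\phi$ iff $A\cap S_1$ does. Applying this to the selected sets and to their intersection gives the claim.

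*Ad 3.* Suppose $\mathcal K\mathrel{|\!\sim}_{\Cap\sf via}\phi$, which also holds if $\phi$ is a $\cap$-consequence. Call $A$ a *$\phi$-set* if it includes a support of $\phi$. All selected sets are $\phi$-sets, and hence so are all preferred sets and all maximal viable sets.

Let $h$ be the attack operator of $\mathcal K^{+\phi}$. By Cut, the arguments based on a $\phi$-set have the same conclusions under $\vdash$ and under $\vdash^{+\phi}$. So $h$ and $g$ agree on $\phi$-sets. Since $h(A)\subseteq h(A\cup P)=g(A\cup P)$ for each $P\in\mathcal P$, we get
$$g(A)\subseteq h(A)\subseteq g^\sharp(A)\qquad\text{for all }A.\tag{3}$$

(i) *A $\phi$-set is $g$-admissible iff it is $h$-admissible.* The admissibility of $A$ depends only on the values of the operator on supersets of $A$.

(ii) *Every $g$-admissible set $B$ is $h$-admissible.* The set $S\setminus g(B)$ includes any preferred superset of $B$, so it is a $\phi$-set. It also includes $B\cup(S\setminus h(B))$. Therefore
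$$h\bigl(B\cup(S\setminus h(B))\bigr)\subseteq h(S\setminus g(B))=g(S\setminus g(B)),$$
and the last set is disjoint from $B$.

(iii) *$g$ and $h$ have the same preferred sets.* Let $Q$ be $h$-preferred. By (3) it is $g$-viable, so it lies in a maximal $g$-viable set $M$. As a $\phi$-set, $M$ is $h$-conflict-free. By (ii), $Q\cup\mathsf{core}_g(M)$ is $h$-admissible, so $\mathsf{core}_g(M)\subseteq Q$. Thus $Q$ is a $\phi$-set, and it is $g$-admissible by (i). Together with (ii), this shows that the maximal admissible sets coincide.

(iv) *$g$ and $h$ have the same maximal viable sets.* By (iii), $h^\sharp=g^\sharp$. So every $h$-viable set is $g$-viable, by (3). Every maximal $g$-viable set $M$ is $h$-viable, because $W(M)$ is a $\phi$-set.

(v) *These sets have the same cores.* By (ii), $\mathsf{core}_g(M)\subseteq\mathsf{core}_h(M)$. The latter is therefore a $\phi$-set and, by (i), $g$-admissible. So the two are equal.

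Hence $\mathcal K$ and $\mathcal K^{+\phi}$ select the same premise sets. These are $\phi$-sets, so they support the same conclusions in both knowledge bases. This is Cumulativity for $\Cap$. If $\phi$ is a $\cap$-consequence, the intersection of the selected sets is a $\phi$-set too, which gives Cumulativity for $\cap$. ∎

**Proof of Theorem 4.** Suppose $\tau$ selects exactly $\mathcal P$ for $(S,g)$. By Lemma 7 it suffices to show that every viable set $M$ lies in a preferred set.

Define a Tarskian knowledge base $\mathcal K$ on $S$ with new symbols $\chi$, $\psi$ and $c_x$ ($x\in S$). Its contraries are $\overline x=\{c_x\}$, and its rules are
$$\begin{aligned}&\Gamma\to c_x&&\text{for }\Gamma\subseteq S,\ x\in g(\Gamma),\\&P\to\chi\ \text{ and }\ P\to\psi&&\text{for }P\in\mathcal P,\\&M\cup\{\chi\}\to c_x&&\text{for }x\in g^\sharp(M)\setminus M.\end{aligned}$$
A rule of the last kind applies to $A\subseteq S$ only if $A\supseteq M\cup P$ for some $P\in\mathcal P$. In that case $g^\sharp(M)\subseteq g(A)$ already. So the attack operator of $\mathcal K$ is $g$. Thus $\chi$ and $\psi$ are $\Cap$-consequences of $\mathcal K$ under $\tau$. By Cumulativity, $\psi$ is also a $\Cap$-consequence of $\mathcal K^{+\chi}$.

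The attack operator $h$ of $\mathcal K^{+\chi}$ satisfies
$$h(A)=g(A)\cup\bigl(g^\sharp(M)\setminus M\bigr)\qquad\text{for }A\supseteq M.$$
Hence $S\setminus h(M)=W(M)$ and $M\cap h(W(M))=\emptyset$. So $M$ is $h$-admissible and lies in an $h$-preferred set $Q$.

The set $Q$ is selected by $\tau$, so it derives $\psi$ and therefore includes some $P\in\mathcal P$. Then $h$ and $g$ agree on all supersets of $Q$, and $Q$ is $g$-admissible. It follows that $M\subseteq Q=P$. ∎

## 6 Conclusion

On finite premise sets, the two relevance theorems of [3] have a joint converse: grounded consequence is the strongest relation that an abstract semantics satisfying both can produce. The limit comes from evaluating arguments only by their position in the attack diagram. With access to premises, preferred semantics can be made cumulative for skeptical consequence while keeping Non-Interference and non-grounded conclusions.

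Two questions remain open. Our proofs of Theorems 1 and 2 use the finiteness of the premise set, and we do not know whether the theorems extend to infinite ones. We have also not determined the complexity of reasoning with $\mathsf{via}$.
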